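# A Short Proof of Linear Running Time for Dual-Tree All-Nearest-Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning methods need the nearest reference point of every point in a query set. Ram, Lee, March and Gray [1] stated that a simultaneous traversal of two cover trees solves this problem in $O(c_{\mathcal R}^{12}c_{\mathcal Q}^{4\kappa}N)$ time. Here $c_{\mathcal R}$ and $c_{\mathcal Q}$ are expansion constants and $\kappa$ is the degree of bichromaticity. We derive the stronger bound $O(c_{\mathcal R}^{11}N)$ for the same algorithm from one packing lemma and one double count. As in the original proof, $c_{\mathcal R}$ must also control balls centered at queries. The original statement omits this condition, and we show that it is false without it.

## 1 Introduction

In the *all-nearest-neighbors* problem we are given a reference set $\mathcal R$ of $N$ points and a query set $\mathcal Q$ of $O(N)$ points in a metric space. For each query we must find a closest reference. Comparing all pairs takes quadratic time. Trees reduce this cost by discarding many references at once.

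**Single-Tree Algorithms.** Karger & Ruhl [3] introduced the expansion constant to analyze the search for one query. Navigating nets [4] and cover trees [2] carry out this search by descending through finer and finer nets of $\mathcal R$. Elkin & Kurlin [5] repaired a gap in the cover tree analysis and proved $O(\log N)$ time per query $q$ when $\mathcal R\cup\{q\}$ has bounded expansion constant. Handling the queries separately thus takes $O(N\log N)$ time.

**Dual-Tree Algorithms.** A second tree, built on $\mathcal Q$, lets nearby queries share work [6]. The main theorem of Ram et al. [1, Theorem 3.1] bounds the running time of the dual cover tree algorithm **FindAllNN** by

$$O(c_{\mathcal R}^{12}\,c_{\mathcal Q}^{4\kappa}\,N),\tag{1}$$

where $\kappa$ is the largest number of query descents between two reference descents. Their argument imports a width bound and a depth bound from [2], the latter resting on a growth bound. It then uses $\kappa$ to count repeated visits to reference nodes. Elkin & Kurlin [7] showed that its count of reference descents is invalid.

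Curtin et al. [8] and Elkin & Kurlin [9] analyzed closely related algorithms. Their bounds contain additional terms for the imbalance of the trees, which those papers do not bound by $O(N)$ in general. We know of no complete earlier proof of (1).

The statement also needs a correction. It defines $c_{\mathcal R}$ from $\mathcal R$ alone, but its proof uses $|B(q,2\rho)|\le c_{\mathcal R}^2|B(q,\rho/2)|$ for a query $q$, counted in its own ball. The proof therefore takes $c_{\mathcal R}$ to bound the expansion of each $\mathcal R\cup\{q\}$, as the single-query statement [1, Theorem 2.1] does explicitly.

**Our Contribution.** Let $c$ be the expansion constant of $\mathcal R$ alone, and let $m$ be the largest number of 2-approximate nearest neighbors of a query. We prove the following.

- **A bound for every input:** FindAllNN takes $O(c^{11}N+m^2N)$ time.
- **The theorem of Ram et al.:** With $c_{\mathcal R}$ as used in their proof, $m\le c_{\mathcal R}^2$. The time is then $O(c_{\mathcal R}^{11}N)$, which implies (1) for all $c_{\mathcal Q}$ and $\kappa$.
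- **Necessity of a correction:** If $c_{\mathcal R}$ refers to $\mathcal R$ alone, (1) fails in the Euclidean plane.

The proof rests on one observation. Until a query is nearly resolved, its candidates at scale $i$ lie in a ball of radius $O(2^i)$. By separation, all but one of them entered the tree within the last five levels. A reference point can be such a newcomer for only boundedly many queries. This counts the work directly, with no growth bound, depth bound, degree of bichromaticity or imbalance.

Several ingredients are borrowed. The packing lemma is standard [2, 3], [8, Lemma 1]. The correctness argument and the distinction between near and far queries follow [1, 2]. A parameter like $m$ appears in the single-query bounds of [4, 5], and [5] also compares consecutive iterations to locate a nearby reference. Charging work to nearby points of comparable scale is familiar from well-separated pair decompositions [10, 11]. Chubet et al. [12] obtain a related linear bound, given two trees, for approximating the Hausdorff distance.

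**Outline.** Section 2 describes cover trees and the algorithm. Section 3 proves the runtime bound, Section 4 gives the counterexample, and Section 5 concludes.

## 2 Cover Trees

A cover tree [2] on a finite set has levels $C_i$, $i\in\mathbb Z$. For large $i$ the level is a single point, and for small $i$ it is the whole set. The levels satisfy:

- (nesting) $C_i\subseteq C_{i-1}$.
- (covering) Each point of $C_{i-1}$ has one designated parent in $C_i$, at distance at most $2^i$.
- (separation) Distinct points of $C_i$ are more than $2^i$ apart.

**Representations.** As in [1, 2, 8], running times refer to the *explicit* tree, in which chains of only children are contracted. Each node holds a point, and distances between nodes are distances between their points. The *scale* of an internal node is the level $i$ at which it branches. It has at least two children, all of smaller scale. One child holds the same point, and the others hold points of $C_{i-1}\setminus C_i$. Leaves have scale $-\infty$, and we put $2^{-\infty}=0$.

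There is one leaf for each point, and there are fewer internal nodes than leaves. We write $L(u)$ for the points at the leaves below a node, or a set of nodes, $u$. If a node $u$ has scale $i$, then $L(u)$ lies within $2^i+2^{i-1}+\dots=2^{i+1}$ of $u$. From now on, $C_i$ denotes a level of the reference tree.

**Structural properties.** Let $B(p,\rho)=\{r\in\mathcal R: d(p,r)\le\rho\}$.

**Definition 2.1.** *The **expansion constant** of $\mathcal R$ is the least $c\ge2$ with $|B(p,2\rho)|\le c\,|B(p,\rho)|$ for all $p\in\mathcal R$ and $\rho>0$.*

**Lemma 2.1.** *(Packing bound) If the points of $P\subseteq\mathcal R$ are more than $2s>0$ apart and $\operatorname{diam}P\le(2^k-1)s$, then $|P|\le c^k$.*

*Proof.* The balls $B(p,s)$, $p\in P$, are disjoint. Choose $p$ whose ball has the fewest points. All the balls lie in $B(p,2^ks)$, so $|P|\,|B(p,s)|\le|B(p,2^ks)|\le c^k|B(p,s)|$. $\square$

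Taking $s=2^{i-2}$ and $k=4$ shows that a reference node of scale $i$ has at most $c^4$ children.

**Batch query.** Algorithm 1 is FindAllNN of [1], written for explicit trees. It starts from the query root and the set containing the reference root. As in [1], the trees are given and a distance evaluation takes constant time. A cover set is passed by pointer, together with its largest scale.

**Algorithm 1** Batch nearest-neighbor search

```
FindAllNN(query node u, cover set A of reference nodes)
1:  j = scale of u;  i = largest scale in A
2:  if i = -∞ then
3:      for each q in L(u), output a point of A closest to q
4:  else if j < i then
5:      W  = A with each node of scale i replaced by its children
6:      A' = { r in W : d(u,r) ≤ d(u,W) + 2^i + 2^(j+2) }
7:      FindAllNN(u, A')
8:  else
9:      for each child v of u, FindAllNN(v, A)
```

## 3 Runtime Analysis of All-Nearest-Neighbors

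Exact search must distinguish between references that are almost equally close to a query. The following parameter counts them.

**Definition 3.1.** *Let $\delta(q)=d(q,\mathcal R)$, and let $m=\max_{q\in\mathcal Q}|B(q,2\delta(q))|$.*

We call an execution of Lines 5–6 a *step* $(q,i)$, where $q$ is the point held by $u$. Its *input* is $A$, its *output* is $A'$, and it takes $O(|W|)=O(c^4|A|)$ time. Two facts follow from the recursion.

**(S1)** In a step $(q,i)$, the nodes of $W$ have scales below $i$, have disjoint leaf sets, and hold points of $C_{i-1}$. Also, $q$ lies in level $i-1$ of the query tree. The claims about levels hold because $i$ never increases along the recursion, and a node of either tree is split only when its scale is at least the current $i$.

**(S2)** The query nodes holding a given point $q$ form a path. Hence the steps of $q$ have strictly decreasing scales, and the output of each is the input of the next.

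**Lemma 3.1.** *(a) In every call, $L(A)$ contains the nearest neighbors of all queries in $L(u)$. (b) The output of a step $(q,i)$ lies within $\delta(q)+4\cdot2^i$ of $q$.*

*Proof.* Part (a) holds initially, and only Line 6 could destroy it. Let $p\in L(u)$ have a nearest neighbor $p^*$ below $r\in W$. Since $d(p,p^*)\le d(p,W)\le d(p,u)+d(u,W)$,

$$d(u,r)\le d(u,p)+d(p,p^*)+d(p^*,r)\le d(u,W)+2^{j+2}+2^i.$$

So $r$ is kept. For (b), part (a) applied to $q$ gives $d(q,W)\le\delta(q)+2^i$. As $j<i$, Line 6 allows at most $3\cdot2^i$ more. $\square$

**Theorem 3.1.** *Let $\mathcal R$ have expansion constant $c$, and let $\mathcal Q$ be any finite query set. For any cover trees on these sets, **FindAllNN** finds a nearest neighbor of every query in time*

$$O\big(c^{11}(|\mathcal Q|+|\mathcal R|)+m^2|\mathcal Q|\big).$$

*Proof.* Correctness follows from Lemma 3.1(a). Call a step $(q,i)$ *early* if $\delta(q)\le2^i/8$, and *late* if $\delta(q)\ge5\cdot2^i$.

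By Lemma 3.1(b), the leaves below the output of a late step lie within $\delta(q)+5\cdot2^i\le2\delta(q)$ of $q$. So there are at most $m$ of them. The output of any other step is a subset of $C_{i-1}$ of diameter at most $18\cdot2^i$. By Lemma 2.1 with $s=2^{i-2}$, it has at most $c^7$ nodes. Thus every cover set has at most $c^7+m$ nodes, and every step costs $O(c^{11}+c^4m)=O(c^{11}+m^2)$.

*Work charged to queries.* Line 9 makes $O(|\mathcal Q|)$ calls in all, and Line 3 costs $O(c^7+m)$ per query. We also charge to each query $q$:

- its first step, its first late step, and its steps that are neither early nor late. The last kind have $\delta(q)/5<2^i<8\delta(q)$, so there are at most six of them.
- all steps after its first late step. These work inside a fixed forest with at most $m$ leaves. Each costs $O(m)$ and splits a new internal node, so together they cost $O(m^2)$.

The total so far is $O((c^{11}+m^2)|\mathcal Q|)$.

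*Work charged to references.* For an early step $(q,i)$, define its set of *newcomers* by

$$Y(q,i)=B(q,5\cdot2^i)\cap(C_{i-1}\setminus C_{i+4}).$$

Each step $(q,i')$ not yet charged is early, and its input $A$ is the output of the preceding step $(q,i)$, which is also early. We claim that

$$|A|\le2|Y(q,i)|+|Y(q,i')|.\tag{2}$$

The points of $A$ lie in $B(q,5\cdot2^i)\cap C_{i-1}$. This ball has diameter less than $2^{i+4}$, so at most one of them lies in $C_{i+4}$. Hence $|Y(q,i)|\ge|A|-1$, which proves (2) when $|A|\ge2$.

If $A$ is a single node, that node has scale $i'$ and has a nearest neighbor of $q$ below it. One of its children holds a point of $C_{i'-1}\setminus C_{i'}$. This point is within $\delta(q)+2^{i'+1}+2^{i'}\le5\cdot2^{i'}$ of $q$. So $Y(q,i')\ne\emptyset$, and (2) holds again.

By (2), the remaining steps cost $O\big(c^4\sum|Y(q,i)|\big)$, where the sum runs over all early steps. We count this sum by reference points.

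A fixed $r$ lies in $C_{i-1}\setminus C_{i+4}$ for at most five values of $i$. Fix one, and consider the early steps $(q,i)$ with $r\in Y(q,i)$. By (S1), their queries are more than $2^{i-1}$ apart. Move each query to a nearest reference, a distance of at most $2^{i-3}$. The resulting points are more than $2^{i-2}$ apart and lie within $6\cdot2^i$ of $r$. By Lemma 2.1 with $s=2^{i-3}$, there are at most $c^7$ of them.

Therefore $\sum|Y(q,i)|\le5c^7|\mathcal R|$, and the remaining steps cost $O(c^{11}|\mathcal R|)$. $\square$

The theorem of Ram et al. follows at once.

**Corollary 3.1.** *Let $|\mathcal R|=N$ and $|\mathcal Q|=O(N)$. Suppose that $c_{\mathcal R}$ bounds the expansion constants of $\mathcal R$ and of $\mathcal R\cup\{q\}$ for each $q\in\mathcal Q$. Then **FindAllNN** runs in $O(c_{\mathcal R}^{11}N)$ time. In particular, (1) holds.*

*Proof.* If $\delta(q)=0$, then $|B(q,2\delta(q))|=1$. Otherwise the ball of radius $\delta(q)/2$ about $q$ in $\mathcal R\cup\{q\}$ is $\{q\}$, and doubling twice gives $|B(q,2\delta(q))|\le c_{\mathcal R}^2$. So $m\le c_{\mathcal R}^2$, and Theorem 3.1 applies. $\square$

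This is our only use of expansion at a query, and it is the inequality used in [1]. The weaker assumption $m\le c_{\mathcal R}^6$ would already give (1).

**Corollary 3.2.** *If $\mathcal Q=\mathcal R$ has size $N$ and expansion constant $c$, then **FindAllNN** runs in $O(c^{11}N)$ time.*

*Proof.* Here $m=1$. $\square$

This improves the $O(c^{16}N)$ of [1, Corollary 3.1] under exactly its stated hypotheses. As there, a point counts as its own nearest neighbor.

## 4 Runtime Analysis for Distant Query Sets

We now show that $\kappa$ and the separate expansion constants of $\mathcal Q$ and $\mathcal R$ do not suffice for a linear bound.

**Theorem 4.1.** *For every $N\ge2$ there are $N$-point sets $\mathcal Q,\mathcal R\subset\mathbb R^2$, each with expansion constant at most $3$, and cover trees on them with $\kappa\le1$, on which **FindAllNN** takes $\Omega(N^2)$ time.*

*Proof.* Let

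$$\mathcal R=\{(0,a):a=1,\dots,N\},\qquad\mathcal Q=\{(N^2,a):a=1,\dots,N\}.$$

Take any cover tree on $\mathcal R$ and its translate on $\mathcal Q$. Suppose a ball in either set has $x$ points above its center and $y$ below. The doubled ball has at most $(2x+1)+(2y+1)+1\le3(x+y+1)$ points. So both expansion constants are at most $3$.

Every query–reference distance lies in $[N^2,N^2+1]$. Distinct references are at least $1$ apart, so every internal node has a scale $i$ with $2^i\ge1$. Hence Line 6 never discards a node, and Line 3 compares each of the $N$ queries with all $N$ references.

Since nothing is discarded, $i$ runs through all scales of the reference tree along each branch of the recursion. The query tree has the same scales, so $j\le i$ throughout. A query descent therefore occurs only when $j=i$, and a reference descent follows immediately. Thus $\kappa\le1$. $\square$

In general metric spaces, no other deterministic algorithm avoids this cost. Keep the distances within each set, and let each query–reference distance be either $N$ or $N+1$. Every such choice is a metric. When all these distances equal $N+1$, a correct algorithm must inspect $d(q,r)$ for every $r$ other than its answer for $q$, since an uninspected distance could be lowered to $N$. This takes $N(N-1)$ evaluations. Har-Peled & Mendel [11] use a similar adversary argument for all-nearest-neighbors in doubling metrics.

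## 5 Conclusions

The linear running time of dual-tree all-nearest-neighbors follows from separation and packing, once each query has boundedly many approximate nearest neighbors. Each query pays for a bounded number of steps, and each reference pays only for the five levels at which it is new. This proves the main theorem of [1] under the hypothesis its proof uses, with a smaller power of $c_{\mathcal R}$ and no dependence on $c_{\mathcal Q}$ or $\kappa$. Theorem 4.1 shows that this hypothesis cannot simply be dropped. We have not treated the kernel summation results of [1].
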